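# Convergence of the parameterized three-operator splitting algorithm in ℝⁿ without the Kurdyka–Łojasiewicz property, for nearly every choice of origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Tang and Wang proved convergence of their parameterized three-operator splitting algorithm under a Kurdyka–Łojasiewicz assumption. We remove this assumption for nearly every choice of the origin of $\mathbb R^n$. Two of the three functions have Lipschitz gradients, the third is proper and lower semi-continuous, the parameter satisfies $1<\alpha<2$, and the stepsize obeys an explicit bound. If the origin lies outside a set of zero $(n-1)$-dimensional Hausdorff measure, then every generated sequence with a cluster point converges to a stationary point of the associated quadratically regularized objective. Outside a set of zero $(n-p)$-dimensional measure, $0<p<1$, such sequences have finite length, and only $O(\varepsilon^{-p})$ residuals exceed $\varepsilon$. Outside a Lebesgue null set they converge linearly. Examples show that these dimensions cannot be lowered, and that the result fails for $\alpha=2$ and in infinite dimension.

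**Keywords.** Global convergence; Hausdorff measure; Kurdyka–Łojasiewicz property; Non-convex minimization; Three-operator splitting algorithm.

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=F(x)+G(x)+H(x),\tag{1.1}$$

where $F$ and $H$ have Lipschitz gradients and $G$ is proper and lower semi-continuous. None of the three is assumed convex.

For $H=0$, the forward-backward method was analysed by Attouch et al. [1], and the Douglas–Rachford method by Li and Pong [2] and by Themelis and Patrinos [3]. Bian and Zhang [4] carried the parameterized Douglas–Rachford method of Wang and Wang [5] over to the non-convex case. In these non-convex analyses, a decreasing energy shows that cluster points are stationary. Convergence of the whole sequence is then deduced from the Kurdyka–Łojasiewicz (KL) property. Some extra hypothesis is needed, since descent methods can fail to converge even for $C^\infty$ functions [6].

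For three functions, Bian and Zhang [7] studied the Davis–Yin algorithm [8] without convexity. Wu et al. [9] added extrapolation, and Dao et al. [10] enlarged the parameter range. All three papers use the KL property for whole-sequence convergence. Without it, Alcantara et al. [11] obtained subsequential convergence for larger stepsizes, with the usual $O(\varepsilon^{-2})$ complexity for reaching residual $\varepsilon$. Atenas and Solodov [12] recently obtained subsequential convergence for nonsmooth terms and vanishing stepsizes.

Miao, Tang and Wang [13], following the convex theory of Zhang and Chen [14], replaced the reflection coefficient $2$ in the Davis–Yin algorithm by $\alpha\in(\frac32,2]$. Their main result [13, Theorem 3.3] says that, for small stepsizes, a sequence with a cluster point converges if the energy is a KL function. Their supporting subgradient estimate also takes $H$ twice differentiable.

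For $\alpha<2$ this algorithm is not translation invariant: it depends on the point $a$ that serves as the origin, which we call the *centre*. We show that this freedom can replace the KL property and the second derivatives. For $1<\alpha<2$ and stepsizes satisfying (3.2) below, Theorem 3.3 gives the following for every sequence with a cluster point, whatever the initial point. Here $\mathcal H^s$ is Hausdorff measure.

| Centre outside a set that is | Conclusion |
|---|---|
| $\mathcal H^{n-1}$-null | convergence, with $O(\varepsilon^{-1})$ residuals above $\varepsilon$ |
| $\mathcal H^{n-p}$-null, $0<p<1$ | finite length, with $O(\varepsilon^{-p})$ residuals above $\varepsilon$ |
| Lebesgue null | linear convergence |

Moreover, almost every centre gives convergence for all admissible parameters at once. Cluster points always exist if $\Phi$ is bounded below. As in [13, Theorem 3.2], the limit is stationary for $\Phi$ plus a quadratic term. Unlike [13], we work only in finite dimension and with $\alpha\ne2$, and we prove that both restrictions are necessary.

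The last row of the table is a nonsmooth counterpart of the classical fact that almost every squared distance function is a Morse function [15, §6]. Related genericity theorems are known for lower-$C^2$ functions [16] and semialgebraic functions [17]. The first row is our main contribution. It cannot come from showing that stationary points are isolated, because they may form a continuum for a whole hyperplane of centres. Nor can it come from verifying the KL property, which may fail for every centre. We prove it by studying how the iterates cross coordinate hyperplanes.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis, Section 4 the examples, and Section 5 the conclusions.

## 2. Preliminaries

We write $B(v,\rho)$ for a closed ball, $I_D$ for an indicator function and $\operatorname{Proj}_D$ for a projection. The measure $\mathcal H^0$ is counting measure, and $\mathcal H^m$ is Lebesgue measure on $\mathbb R^m$. An $\mathcal H^s$-null set is $\mathcal H^{s'}$-null for $s'\ge s$, and its locally Lipschitz images are $\mathcal H^s$-null.

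For a proper lower semi-continuous function $f$, let $\partial f$ be the limiting subdifferential and
$$\operatorname{prox}_{\gamma f}(x)=\arg\min_u\Big\{f(u)+\frac1{2\gamma}\|u-x\|^2\Big\}.$$
If $f(u)\ge f(z)+\langle\xi,u-z\rangle-c\|u-z\|^2$ near a point $z\in\operatorname{dom}f$, then $\xi\in\partial f(z)$. If $\nabla f$ is $M$-Lipschitz, then
$$|f(u)-f(z)-\langle\nabla f(z),u-z\rangle|\le\tfrac M2\|u-z\|^2.\tag{2.1}$$

For the KL property see [1]. We need only one consequence, in Section 4.1: a stationary point $\bar u$ of a continuous KL function $f$ is not a limit of stationary points with values larger than $f(\bar u)$.

**Lemma 2.1.** (Kirszbraun [18, 2.10.43]) *A $1$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a $1$-Lipschitz extension to $\mathbb R^n$.*

**Lemma 2.2.** (Rademacher's theorem and the area formula [18, 3.1.6, 3.2.3]) *Let $\Psi:\mathbb R^m\to\mathbb R^{m'}$ be locally Lipschitz, with $m\le m'$. Let $S(\Psi)$ be the set of points where $\Psi$ is not differentiable or has a non-injective derivative. Then $\mathcal H^m(\Psi(S(\Psi)))=0$.*

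If $q\notin S(\Psi)$, the definition of the derivative gives a constant $K$ such that
$$\|w-q\|\le K\|\Psi(w)-\Psi(q)\|\quad\text{for all $w$ near $q$}.\tag{2.2}$$

**Lemma 2.3.** (Eilenberg's inequality [18, 2.10.25]) *If $A\subset\mathbb R\times\mathbb R^m$ and $\mathcal H^m(A)=0$, then $\{\sigma:(\sigma,v)\in A\}$ is Lebesgue null for $\mathcal H^{m-1}$-almost every $v\in\mathbb R^m$.*

**Lemma 2.4.** ([19, Theorem 6.9]) *If $\nu$ is a finite Borel measure on $\mathbb R^m$ and $s\ge0$, then $\sup_{\rho>0}\rho^{-s}\nu(B(v,\rho))<\infty$ for $\mathcal H^s$-almost every $v$.*

## 3. Main Algorithm and Convergence Analysis

### 3.1. The parameterized algorithm with centre $a$

**Algorithm 1.** Choose $\gamma>0$, $\alpha\in(1,2)$, a centre $a\in\mathbb R^n$ and $x^0\in\mathbb R^n$. For $t=0,1,\dots$, compute
$$\begin{cases}y^{t+1}=\operatorname{prox}_{\gamma F}(x^t),\\ z^{t+1}\in\operatorname{prox}_{\gamma G}\big(\alpha y^{t+1}+(2-\alpha)a-\gamma\nabla H(y^{t+1})-x^t\big),\\ x^{t+1}=x^t+z^{t+1}-y^{t+1}.\end{cases}\tag{3.1}$$

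For $a=0$ this is Algorithm 1 of [13]. For general $a$ it is that same algorithm in the coordinates $x-a$. A *run* is any sequence $\{(x^t,y^t,z^t)\}_{t\ge1}$ satisfying (3.1), and its *residuals* are $d_t=\|z^t-y^t\|$. Put
$$\mu=\frac{2-\alpha}{\gamma}>0,\qquad P=F+H+\frac\mu2\|\cdot-a\|^2,\qquad \Phi_a=P+G.$$

**Assumption 3.1.**

(A1) $\nabla F$ is $L$-Lipschitz, and $l\in[-L,L]$ is such that $F+\frac l2\|\cdot\|^2$ is convex.

(A2) $G$ is proper and lower semi-continuous, and $\operatorname{prox}_{\gamma G}$ has nonempty values for the stepsize in use.

(A3) $\nabla H$ is $\beta$-Lipschitz.

Let $M=L+\beta+\mu$, a Lipschitz constant of $\nabla P$. We call $(\alpha,\gamma)$ *admissible* if $1<\alpha<2$, $\gamma>0$ and
$$\kappa:=1-\gamma(l+\beta+\mu)-2\gamma^2LM>0.\tag{3.2}$$

**Remark 3.1.** (i) Since $\kappa\to\alpha-1$ as $\gamma\to0$, every $\alpha\in(1,2)$ has admissible stepsizes.

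(ii) Condition (3.2) gives $\gamma l<1$, so $y^{t+1}$ is well defined. It also gives $\gamma M<1$, since otherwise $\kappa\le1+\gamma L-\gamma(\beta+\mu)-2\gamma L=1-\gamma M\le0$.

(iii) For $\alpha<2$, the condition $\Lambda(\gamma)>0$ of [13, (3.14)] implies (3.2). Indeed, with $\vartheta=\gamma(\beta+\mu)$,
$$\kappa-2\gamma\Lambda(\gamma)=\vartheta(1-\gamma L)^2+2\gamma(2+\vartheta)(l+L)\ge0.$$
We do not try to optimize the stepsize range.

### 3.2. Convergence analysis

Throughout this subsection, Assumption 3.1 holds and $(\alpha,\gamma)$ is admissible. The optimality condition for $y^t$ and the last line of (3.1) give
$$x^{t-1}=y^t+\gamma\nabla F(y^t),\qquad x^t=z^t+\gamma\nabla F(y^t).\tag{3.3}$$
Hence $z^t\in\operatorname{prox}_{\gamma G}(y^t-\gamma\nabla P(y^t))$. Equivalently, $z^t$ minimizes $\Theta(y^t,\cdot)$, where
$$\Theta(y,z)=P(y)+\langle\nabla P(y),z-y\rangle+G(z)+\frac1{2\gamma}\|z-y\|^2.$$
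Written out, this says that for all $u$,
$$G(u)\ge G(z^t)+\Big\langle\frac{y^t-z^t}{\gamma}-\nabla P(y^t),\,u-z^t\Big\rangle-\frac1{2\gamma}\|u-z^t\|^2.\tag{3.4}$$
By (2.1) and $\gamma M<1$,
$$\Phi_a(z)+\frac{1-\gamma M}{2\gamma}\|z-y\|^2\le\Theta(y,z)\le\Phi_a(z)+\frac1\gamma\|z-y\|^2.\tag{3.5}$$

Our energy is $E_t=\Theta(y^t,z^t)$, the envelope of [3, 20] for $\Phi_a$. The next three results follow the standard envelope analysis in [3, 11].

**Lemma 3.1.** *(Energy estimates) For all $t,\tau\ge1$,*
$$(1-\gamma l)\|y^{t+1}-y^t\|\le d_t\le(1+\gamma L)\|y^{t+1}-y^t\|,\tag{3.6}$$
$$E_t-E_{t+1}\ge\frac{\kappa}{2\gamma}\|y^{t+1}-y^t\|^2,\tag{3.7}$$
$$E_\tau-E_t\le\frac2\gamma\big(d_t^2+\|y^\tau-y^t\|^2\big).\tag{3.8}$$

*Proof.* Write $y=y^t$, $y^+=y^{t+1}$, $z=z^t$, $h=y^+-y$ and $g=\gamma(\nabla F(y^+)-\nabla F(y))$. By (3.3), $z-y^+=g$ and $z-y=h+g$. Since $\|g\|\le\gamma L\|h\|$ and $\langle g,h\rangle\ge-\gamma l\|h\|^2$, we obtain (3.6).

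Let $Q=P-F$. As $E_{t+1}\le\Theta(y^+,z)$,
$$\begin{aligned}\gamma(E_t-E_{t+1})&\ge\gamma\Theta(y,z)-\gamma\Theta(y^+,z)\\&=\tfrac12\|h\|^2+\gamma\big[F(y)-F(y^+)+\langle\nabla F(y^+),h\rangle\big]\\&\quad+\gamma\big[Q(y)-Q(y^+)+\langle\nabla Q(y),h\rangle\big]-\gamma\langle\nabla P(y^+)-\nabla P(y),g\rangle.\end{aligned}$$
The two brackets are at least $-\frac l2\|h\|^2$ and $-\frac{\beta+\mu}2\|h\|^2$. The last term is at least $-\gamma^2LM\|h\|^2$. This proves (3.7).

Finally, (3.5) gives
$$E_\tau\le\Theta(y^\tau,z^t)\le\Phi_a(z^t)+\tfrac1\gamma\|z^t-y^\tau\|^2\le E_t+\tfrac1\gamma\|z^t-y^\tau\|^2,$$
and (3.8) follows. □

**Theorem 3.1.** *(Boundedness) If $\Phi_a$ is coercive, in particular if $\Phi$ is bounded below, then every run is bounded.*

*Proof.* By (3.5) and (3.7), $\Phi_a(z^t)+\frac{1-\gamma M}{2\gamma}d_t^2\le E_1$. A coercive lower semi-continuous function is bounded below, so $\{z^t\}$ and $\{d_t\}$ are bounded. Hence so are $\{y^t\}$ and, by (3.3), $\{x^t\}$. □

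**Theorem 3.2.** *(Subsequential convergence) Suppose that a run has a cluster point $(x^*,y^*,z^*)$. Then $\{E_t\}$ is bounded below, $d_t\to0$, $y^*=z^*$, $x^*=z^*+\gamma\nabla F(z^*)$, and*
$$0\in\nabla F(z^*)+\partial G(z^*)+\nabla H(z^*)+\mu(z^*-a).\tag{3.9}$$

*Proof.* We have $E_t\ge\Phi_a(z^t)$, and the right side is bounded below along the convergent subsequence. By (3.6) and (3.7), $\{E_t\}$ is bounded below and $\sum_t d_t^2<\infty$. The two identities follow from $d_t\to0$ and (3.3). Passing to the limit in (3.4) by lower semi-continuity gives
$$G(u)\ge G(z^*)-\langle\nabla P(z^*),u-z^*\rangle-\tfrac1{2\gamma}\|u-z^*\|^2\quad\text{for all }u.$$
This implies (3.9). □

**Remark 3.2.** For $a=0$, (3.9) is the inclusion proved in [13, Theorem 3.2]. For $\alpha<2$, the stationarity asserted in [13, Theorem 3.3] must be read in this sense. For instance, $F=G=0$ and $H(x)=\frac12(x-1)^2$ give the limit $\gamma/(2-\alpha+\gamma)\ne1$.

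The graph of $\partial\Phi$ can have interior points, but the algorithm visits only a thin part of it. We parameterize that part by Minty's method [21], which was applied to non-convex functions in [22].

**Lemma 3.2.** *(A Lipschitz equation for the centre) There are $1$-Lipschitz maps $Z_k:\mathbb R^n\to\mathbb R^n$, $k=1,2,\dots$, depending only on $\Phi$, with the following property. Put*
$$V_k(w,\mu)=w-(k+1-\mu)Z_k(w).$$
*If $k\ge\frac1\gamma+L+\beta$, then $k+1-\mu>1$, and for every centre and every run the points $w^t=\mu a+(k+1-\mu)y^t$ satisfy*
$$\|V_k(w^t,\mu)-\mu a\|\le2(k+1)^2d_t.$$

*Proof.* Let $\Gamma_k$ be the set of pairs $(z,\xi)$ with $z\in\operatorname{dom}\Phi$ and
$$\Phi(u)\ge\Phi(z)+\langle\xi,u-z\rangle-\tfrac k2\|u-z\|^2\quad\text{for all }u.$$
Adding these inequalities for two pairs gives $\langle\xi-\xi',z-z'\rangle\ge-k\|z-z'\|^2$. Therefore
$$\|z-z'\|\le\|(\xi+(k+1)z)-(\xi'+(k+1)z')\|.$$
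By Lemma 2.1, there is a $1$-Lipschitz map $Z_k$ with $Z_k(\xi+(k+1)z)=z$ for all $(z,\xi)\in\Gamma_k$.

Now let $k\ge\frac1\gamma+L+\beta$, so that $k>\mu$. Set
$$\xi^t=\frac{y^t-z^t}\gamma-\nabla P(y^t)+\nabla(F+H)(z^t).$$
By (3.4), and (2.1) for $F+H$, we have $(z^t,\xi^t)\in\Gamma_k$. Also $\|\xi^t+\mu(y^t-a)\|\le kd_t$. Hence
$$\|Z_k(w^t)-z^t\|\le\|w^t-\xi^t-(k+1)z^t\|\le(2k+1)d_t.$$
The claim follows from $V_k(w^t,\mu)-\mu a=(k+1-\mu)(y^t-Z_k(w^t))$. □

The rest of the argument uses only the following properties.

**Definition 3.1.** Let $V:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz and $v\in\mathbb R^m$. A sequence $\{w^t\}$ with a cluster point is a *$(V,v)$-sequence* if there are numbers $d_t\ge0$, a real sequence $\{E_t\}$ bounded below, and $C>0$ such that, for all $t$ and $\tau$:

(D1) $d_t^2\le C(E_t-E_{t+1})$;

(D2) $\|w^{t+1}-w^t\|\le Cd_t$ and $\|V(w^t)-v\|\le Cd_t$;

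(D3) $E_\tau-E_t\le C(d_t^2+\|w^\tau-w^t\|^2)$.

For such a sequence, $r_t:=E_t-\inf_\tau E_\tau$ decreases to $0$, and $d_t\to0$. Letting $t\to\infty$ along a subsequence in (D2) and (D3), we see that every cluster point $q$ satisfies
$$V(q)=v\qquad\text{and}\qquad r_\tau\le C\|w^\tau-q\|^2\ \text{ for all }\tau.\tag{3.10}$$

**Lemma 3.3.** *(Hyperplane crossings) Let $V:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz. For $\mathcal H^{m-1}$-almost every $v$, every $(V,v)$-sequence converges.*

*Proof.* *Step 1: the exceptional set.* For $i=1,\dots,m$, define $\Psi_i:\mathbb R^m\to\mathbb R\times\mathbb R^m$ by $\Psi_i(w)=(w_i,V(w))$. By Lemmas 2.2 and 2.3, for $\mathcal H^{m-1}$-almost every $v$, all the sets
$$\Sigma_i=\{\sigma\in\mathbb R:(\sigma,v)\in\Psi_i(S(\Psi_i))\}$$
are Lebesgue null. Fix such a $v$ and a $(V,v)$-sequence. Let $J_{i,t}$ be the closed interval with endpoints $w_i^t$ and $w_i^{t+1}$. Its length is at most $Cd_t$.

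*Step 2: steps of finite total length.* For an integer $K\ge1$, let $T_K=\{t:r_t\le K^2d_t^2\}$. If $t\in T_K$ and $d_t>0$, then $r_t>0$ by (D1), and the classical Łojasiewicz estimate gives
$$\sqrt{r_t}-\sqrt{r_{t+1}}\ge\frac{r_t-r_{t+1}}{2\sqrt{r_t}}\ge\frac{d_t}{2CK}.$$
Thus $\sum_{t\in T_K}d_t<\infty$. By the Borel–Cantelli lemma,
$$\Sigma_{i,K}=\{\sigma:\sigma\in J_{i,t}\text{ for infinitely many }t\in T_K\}$$
is Lebesgue null.

*Step 3: a divergent sequence crosses an interval of hyperplanes.* Suppose that the sequence does not converge, and let $\bar w$ be a cluster point. For some $\rho>0$, each of the inequalities $\|w^t-\bar w\|_\infty<\rho$ and $\|w^t-\bar w\|_\infty>2\rho$ holds infinitely often.

After each visit to the smaller cube, consider the first exit from the larger one. Infinitely many of these exits occur in the same coordinate $i$ and with the same sign, say positive. Hence every $\sigma\in J:=(\bar w_i+\rho,\bar w_i+2\rho)$ belongs to $J_{i,t}$ for infinitely many $t$ with $\|w^t-\bar w\|_\infty\le2\rho$.

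*Step 4: almost all of these hyperplanes are crossed by the steps of Step 2.* Let $\sigma\in J\setminus\Sigma_i$. Along a subsequence of the times just found, $w^t$ converges to some $q$. At these times, (D2) gives
$$\|\Psi_i(w^t)-(\sigma,v)\|\le2Cd_t\to0.$$
So $\Psi_i(q)=(\sigma,v)$, and $q\notin S(\Psi_i)$ because $\sigma\notin\Sigma_i$. By (2.2), $\|w^t-q\|=O(d_t)$ along the subsequence. By (3.10), $r_t=O(d_t^2)$ along it. Thus $\sigma\in\Sigma_{i,K}$ for some $K$.

We have shown that $J\subset\Sigma_i\cup\bigcup_K\Sigma_{i,K}$. This is impossible, since the right side is Lebesgue null. □

The next lemma counts nearly critical values at each scale, in the spirit of Yomdin's quantitative Sard theorem [23].

**Lemma 3.4.** *(Rates) Let $V:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz.*

*(i) Let $0<p\le1$. For $\mathcal H^{m-p}$-almost every $v$, every $(V,v)$-sequence converges and satisfies $\#\{t:d_t\ge\varepsilon\}=O(\varepsilon^{-p})$ as $\varepsilon\downarrow0$. If $p<1$, it also satisfies $\sum_td_t<\infty$.*

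*(ii) For Lebesgue almost every $v$, every $(V,v)$-sequence satisfies $d_t=O(\varrho^t)$ for some $\varrho\in(0,1)$.*

*Proof.* In both parts we discard the null set of Lemma 3.3, so the sequence converges to some $q$.

(i) For integers $R\ge1$, define the finite measures
$$\nu_R(A)=\mathcal H^m\big(B(0,R)\cap V^{-1}(A)\big).$$
By Lemma 2.4, for $\mathcal H^{m-p}$-almost every $v$ there are constants $K_R$ with $\nu_R(B(v,\rho))\le K_R\rho^{m-p}$ for all $R$ and all $\rho>0$. Fix such a $v$. Choose $R$ with $\{w^t\}\subset B(0,R-1)$, and let $L_R$ be a Lipschitz constant of $V$ on $B(0,R)$.

For $0<\rho\le1$, let $T(\rho)=\{t:\rho/2<d_t\le\rho\}$. Take a maximal $\rho$-separated subset of $\{w^t:t\in T(\rho)\}$. The open balls of radius $\rho/2$ about its points are disjoint and lie in $B(0,R)$, and $V$ maps them into $B(v,(C+L_R)\rho)$. Comparing volumes shows that the subset has $O(\rho^{-p})$ points.

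Every $w^t$ with $t\in T(\rho)$ is within $\rho$ of one of these points. If $t_1<\dots<t_j$ in $T(\rho)$ correspond to the same point, then (D1) and (D3) give
$$(j-1)\frac{\rho^2}{4C}\le E_{t_1}-E_{t_j}\le5C\rho^2.$$
So $j\le20C^2+1$, and $\#T(\rho)=O(\rho^{-p})$.

Only finitely many $d_t$ exceed $1$. Summing $\#T(\rho)$ over the dyadic $\rho\in[\varepsilon,1]$ proves the first bound. For $p<1$, summing $\rho\,\#T(\rho)=O(\rho^{1-p})$ over all dyadic $\rho\le1$ proves the second.

(ii) By Lemma 2.2, almost every $v$ lies outside $V(S(V))$. For such $v$ we have $q\notin S(V)$, so (2.2) and (D2) give $\|w^t-q\|=O(d_t)$. By (3.10) and (D1), there is $C'>1$ with $r_t\le C'(r_t-r_{t+1})$ for large $t$. Hence $r_t$ decays geometrically, and so does $d_t\le\sqrt{Cr_t}$. □

**Theorem 3.3.** *(Global convergence without the KL property) Let Assumption 3.1 hold in $\mathbb R^n$, and let $(\alpha,\gamma)$ be admissible. The statements below concern every run that has a cluster point, from any $x^0$ and with any choice of proximal points. If $\Phi$ is bounded below, this is every run. The exceptional sets do not depend on the run, but the rate constants may.*

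*(i) For all centres $a$ outside an $\mathcal H^{n-1}$-null set, the run converges to $(z^*+\gamma\nabla F(z^*),z^*,z^*)$, where $z^*$ satisfies (3.9). Moreover, $\#\{t:d_t\ge\varepsilon\}=O(\varepsilon^{-1})$. For $n=1$ no centre is exceptional.*

*(ii) Let $0<p<1$. For all $a$ outside an $\mathcal H^{n-p}$-null set, the run has finite length and $\#\{t:d_t\ge\varepsilon\}=O(\varepsilon^{-p})$.*

*(iii) For all $a$ outside a Lebesgue null set, the run converges R-linearly.*

*(iv) There is a Lebesgue null set, depending only on $\Phi$, outside which the conclusions of (i) hold for all admissible $(\alpha,\gamma)$ simultaneously.*

*Proof.* Fix an integer $k\ge\frac1\gamma+L+\beta$ and let $V=V_k(\cdot,\mu)$. This map does not depend on $a$. By Lemmas 3.1 and 3.2 and Theorem 3.2, the points $w^t=\mu a+(k+1-\mu)y^t$ form a $(V,\mu a)$-sequence. Since $\mu>0$, null sets of values $v=\mu a$ correspond to null sets of centres.

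By (3.3) and (3.6), the distance between the $t$-th and $(t+1)$-th terms of the run is $O(d_t+d_{t+1})$. Since $d_t\to0$, (3.3) also shows that the run converges whenever $\{w^t\}$ does. Thus (i)–(iii) follow from Lemma 3.4 with $m=n$, together with Theorem 3.2.

For (iv), treat $\mu$ as an extra coordinate. The map $\widetilde V_k(w,\mu)=(V_k(w,\mu),\mu)$ is locally Lipschitz on $\mathbb R^{n+1}$ and depends only on $\Phi$ and $k$. The pairs $(w^t,\mu)$ form a $(\widetilde V_k,(\mu a,\mu))$-sequence. Lemma 3.4(i), with $m=n+1$ and $p=1$, gives an exceptional set $N_k\subset\mathbb R^{n+1}$ with $\mathcal H^n(N_k)=0$. The set
$$N=\bigcup_{k\ge1}\{v/\mu:(v,\mu)\in N_k,\ \mu>0\}$$
is a countable union of locally Lipschitz images of $\mathcal H^n$-null sets, so it is Lebesgue null in $\mathbb R^n$. If $a\notin N$, then $(\mu a,\mu)\notin N_k$ for all $k$ and all $\mu>0$. This proves (iv). □

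**Remark 3.3.** (i) A centre drawn uniformly from any sphere satisfies part (i) with probability one. A centre drawn uniformly from any ball satisfies all four parts with probability one. The radius can be arbitrarily small.

(ii) In [13, Section 4], $G$ is replaced by $G-\frac\mu2\|\cdot\|^2$ to cancel the regularization. When Theorem 3.3 is applied to these modified data, (3.9) becomes $\mu a\in\partial\Phi(z^*)$ for the original $\Phi$. The stationarity error for (1.1) is then at most $\mu\|a\|$.

(iii) For $F=H=0$ and $G(x)=-\frac\mu2x_1^2$, the solutions of (3.9) form a line whenever $a_1=0$. Thus part (i) does not reduce to the case of isolated stationary points.

## 4. Examples and Sharpness

### 4.1. A problem that is not KL for any centre

We use a classical Lipschitz function (see [24]). Take a measurable $A\subset\mathbb R$ such that $A$ and its complement both meet every interval in positive measure. Let $g$ be a Lipschitz function with $g'=1$ almost everywhere on $A$ and $g'=-1$ almost everywhere off $A$. Set $F=H=0$ and $G(x)=\sum_ig(x_i)$.

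Every interval contains points $u_1<u_2$ with $g'(u_1)=-1$ and $g'(u_2)=1$. For $|\sigma|<1$, the function $g(u)-\sigma u$ has a local minimum between them. Hence $\partial G(x)=[-1,1]^n$ for every $x$.

Every point of the cube $\|x-a\|_\infty\le1/\mu$ is therefore stationary for $\Phi_a$, which is continuous and non-constant there. Since the cube is connected, some minimizer over it is a limit of stationary points with larger values. So $\Phi_a$ is not a KL function for any $a$.

The energy $\theta_\gamma$ of [13, (3.3)], in coordinates centred at $a$, is not a KL function either. Direct substitution shows that it is stationary at $(u,u,u)$ for $\|u\|_\infty\le1/\mu$, with value $\Phi_a(a+u)$.

On the other hand, $\Phi_a$ is coercive and $\kappa=\alpha-1>0$. By Theorems 3.1 and 3.3, for almost every centre all runs converge linearly.

### 4.2. The size of the exceptional sets

**Proposition 4.1.** *Fix $1<\alpha<2$, $\gamma>0$ and $A\subset\mathbb R$. In each case below there are $F,G,H$ satisfying Assumption 3.1 and (3.2) with the stated property.*

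*(i) If $n\ge2$ and $A$ is Lebesgue null, every centre in $\{0\}\times A\times\mathbb R^{n-2}$ has a bounded divergent run.*

*(ii) If $0<p<1$ and $\mathcal H^{1-p}(A)=0$, every centre in $A\times\mathbb R^{n-1}$ has a convergent run for which $\#\{t:d_t\ge\varepsilon\}$ is not $O(\varepsilon^{-p})$.*

*(iii) If $A$ is Lebesgue null, every centre in $A\times\mathbb R^{n-1}$ has a run that converges, but not R-linearly.*

For $0<s\le1$ there are $\mathcal H^s$-null subsets of $\mathbb R$ of dimension $s$. So the dimensions in Theorem 3.3(i)–(iii) cannot be lowered. In the plane, Theorem 3.3(i) and Proposition 4.1(i) match exactly on a line: a subset of the line consists of centres with a bounded divergent run, for some admissible problem, if and only if it has length zero.

*Proof.* *Reduction.* Let $D$ be nonempty, closed and convex, and let $\nabla f$ have Lipschitz constant less than $1$. Take
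$$F=0,\qquad G=I_D-\frac\mu2\|\cdot\|^2,\qquad H=\frac{\alpha-1}\gamma f.$$
Then $\kappa=\alpha-1-\gamma\beta>0$ and $\operatorname{prox}_{\gamma G}(u)=\operatorname{Proj}_D(u/(\alpha-1))$. Algorithm 1 becomes $y^{t+1}=x^t$, $z^{t+1}=x^{t+1}$ and
$$x^{t+1}=\operatorname{Proj}_D\big(x^t-\nabla f(x^t)+\mathbf b\big),\qquad\mathbf b=\frac{2-\alpha}{\alpha-1}\,a.\tag{4.1}$$
After rescaling $A$, we may work with $\mathbf b$ in place of $a$.

Fix a small $\eta\in(0,\frac12)$. It suffices to treat $n=2$ in (i) and $n=1$ in (ii) and (iii). For each further coordinate, add $\frac\eta2x_i^2$ to $f$, leave it unconstrained, and start at its fixed point $\mathbf b_i/\eta$.

Put $p=0$ in cases (i) and (iii). Choose intervals $U_j=(c_j,c_j+\delta_j)$ that cover each point of $A$ infinitely often, with $\sum_j\delta_j^{1-p}$ finite and as small as we wish. By enlarging them slightly, we may assume that the $c_j$ are distinct and lie outside $A$.

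For a finite Borel measure $\omega$ on $\mathbb R$, put $X(b)=b/\eta+\omega((-\infty,b))$. The intervals $[X(b),X(b)+\omega(\{b\})]$, $b\in\mathbb R$, partition $\mathbb R$. Let $\varphi$ equal $b$ on the interval with index $b$. Then $\varphi$ is non-decreasing, onto and $\eta$-Lipschitz. Each atom of $\omega$ produces a plateau of $\varphi$.

In (ii) and (iii), take $D=\mathbb R$ and $f'=\varphi$. For $b\in A$, (4.1) iterates the strictly increasing map $T(u)=u-\varphi(u)+b$. From any $u_0<u^*:=X(b)$, the iterates increase strictly to $u^*$.

*(iii)* Let $\omega$ have density $\sum_j\mathbf 1_{U_j}$. For every $K$, this density is at least $K$ near $b$. Hence $\varphi'(u^*)=0$, and $(u^*-u_{t+1})/(u^*-u_t)\to1$. The convergence is not R-linear.

*(ii)* Choose $M_j\to\infty$ with $\sum_jM_j\delta_j^{1-p}<\infty$, and let $\omega$ put mass $M_j\delta_j^{1-p}$ at $c_j$. Let $j$ be large with $b\in U_j$, and put $\varepsilon_j=b-c_j\in(0,\delta_j)$.

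The plateau $\varphi^{-1}(c_j)$ lies between $u_0$ and $u^*$. As $T$ is increasing, the first iterate to reach its left endpoint overshoots it by less than $\varepsilon_j$. On the plateau every step equals $\varepsilon_j$. The number of such steps is at least
$$M_j\delta_j^{1-p}/\varepsilon_j-1\ge M_j\varepsilon_j^{-p}-1.$$
This holds for infinitely many $j$, which proves (ii).

*(i)* We place two barriers on each plateau, which open at opposite ends of a second coordinate. Let $\ell_j=6\pi\delta_j/\eta$; we may assume $\ell_j\le1$. Let $\omega$ put mass $2\ell_j$ at $c_j$, and split the plateau $\varphi^{-1}(c_j)$ into halves $W_j^0$ and $W_j^1$. For $i\in\{0,1\}$, define
$$\psi_i(u)=\frac{\eta\ell_j^2}{2\pi^2}\sin^2\frac{\pi(u-\min W_j^i)}{\ell_j}\quad\text{on }W_j^i,$$
and $\psi_i=0$ off $\bigcup_jW_j^i$. Then $0\le\psi_i\le\eta$, $|\psi_i'|\le\eta$, and $\psi_i'$ is $\eta$-Lipschitz. The maximum of $\psi_i'$ on $W_j^i$ is $3\delta_j$.

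Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(s)=s$ on $[0,1]$. Let $D=[0,1]\times\mathbb R$ and
$$f(s,u)=\int_0^u\varphi+\chi(s)\psi_1(u)+(1-\chi(s))\psi_0(u).$$
The Lipschitz constant of $\nabla f$ is at most $\eta$ times a constant depending only on $\chi$, so it is less than $1$ for small $\eta$. For $\mathbf b=(0,b)$ with $b\in A$, and $s_0\in[0,1]$, (4.1) reads
$$s_{t+1}=\operatorname{Proj}_{[0,1]}\big(s_t-\psi_1(u_t)+\psi_0(u_t)\big),\qquad u_{t+1}=T_{s_t}(u_t),$$
where
$$T_s(u)=u-\varphi(u)-s\psi_1'(u)-(1-s)\psi_0'(u)+b.$$
Each $T_s$, $s\in[0,1]$, is strictly increasing because $2\eta<1$.

The point $u^*=X(b)$ is the only solution of $\varphi(u)=b$. It lies on no plateau, so $T_s(u^*)=u^*$. Start with $u_0<u^*$. Any sufficiently negative $u_-\le u_0$ satisfies $T_s(u_-)\ge u_-$ for all $s\in[0,1]$. Hence $u_-\le u_t<u^*$ for all $t$, and the run is bounded.

Suppose that it converges to $(\bar s,\bar u)$, necessarily a fixed point. At most one of $\psi_0(\bar u)$ and $\psi_1(\bar u)$ is positive. If $\psi_1(\bar u)>0$, then $\bar s=0$. If $\psi_0(\bar u)>0$, then $\bar s=1$. Since $\psi_i'$ vanishes wherever $\psi_i$ does, in all cases
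$$\bar s\psi_1'(\bar u)+(1-\bar s)\psi_0'(\bar u)=0.$$
Thus $\varphi(\bar u)=b$, that is, $\bar u=u^*$.

Assume $\bar s\ge\frac12$; the other case is the same with $\psi_0$ in place of $\psi_1$. Choose $t_0$ with $s_t\ge\frac13$ for $t\ge t_0$. Since $\varphi(u_{t_0})<b$, there is $j$ with $b\in U_j$ and $c_j>\varphi(u_{t_0})$. Take $e\in W_j^1$ with $\psi_1'(e)=3\delta_j$. Then $u_{t_0}<e<u^*$ and
$$T_s(e)\le e-c_j-\delta_j+b<e\quad\text{for all }s\in[\tfrac13,1].$$
By monotonicity, $u_t<e$ for all $t\ge t_0$. This contradicts $u_t\to u^*$. □

### 4.3. The case $\alpha=2$ and infinite dimension

Let $f_0$ and $D_0$ be the planar data above for $A=\{0\}$. With $\mathbf b=0$, they give a bounded divergent solution of (4.1).

For $\alpha=2$, take $F=0$, $G=I_{D_0}$ and $H=f_0/\gamma$. Then $\kappa>0$, and (3.1) reproduces this solution for every $a$. So Theorem 3.3 fails for the Davis–Yin algorithm itself. It also fails in infinite dimension.

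**Proposition 4.2.** *Fix $1<\alpha<2$, $\gamma>0$ and a ball in a separable infinite-dimensional Hilbert space. There are $F,G,H$ satisfying Assumption 3.1 and (3.2) such that every centre in the ball has a bounded divergent run with a strong cluster point.*

*Proof.* The reduction to (4.1) remains valid, so it suffices to treat all $\mathbf b$ with $\|\mathbf b\|\le R$, for a given $R$. Write the space as $\mathbb R^2\oplus\ell^2\oplus\ell^2\oplus\cdots$, with points $Y=(x,u_0,u_1,\dots)$, and let $\{e_i\}$ be the standard basis of $\ell^2$.

For $j\ge0$, let $\{q_{ji}\}_i$ be a dense sequence in the ball of radius $8^{-j}R$ of the whole space. Let $\zeta$ be a smooth function of the norm, equal to $1$ for norms at most $\frac14$ and to $0$ for norms at least $\frac12$. For $r>0$, define
$$g(Y)=\zeta\Big(\frac Y{16r}\Big)\sum_{j\ge0}\sum_{i\ge1}\zeta\Big(\frac{2^ju_j}r-e_i\Big)\langle q_{ji},Y\rangle.$$

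For fixed $j$, locally at most one term of the inner sum is nonzero. The $j$-th summand, including the outer factor, is $O(Rr8^{-j})$, and its first two derivatives are $O(R4^{-j})$ and $O(R2^{-j}/r)$. So the series can be differentiated twice term by term, and $\nabla g$ is $O(R/r)$-Lipschitz.

Put $f(Y)=f_0(x)+g(Y)$ and $D=\{Y:x\in D_0\}$. Choose $r$ so large that $\nabla f$ has Lipschitz constant less than $1$ and the planar divergent run lies in $B(0,r)$.

Given $\|\mathbf b\|\le R$, choose $i_0,i_1,\dots$ successively so that $\|\mathbf b-\sum_{k\le j}q_{ki_k}\|\le8^{-j-1}R$. Set $u_j=2^{-j}re_{i_j}$ and $u=(u_0,u_1,\dots)$. If $\|x\|\le r$, then $\|(x,u)\|\le2r$ and each cutoff is locally constant at $(x,u)$. Hence
$$\nabla g(x,u)=\sum_jq_{ji_j}=\mathbf b.$$
Starting from $u$ and the planar initial point, (4.1) keeps $u$ fixed and reproduces the planar run. That run is bounded and divergent, and it has a strong cluster point because it lies in a plane. □

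## 5. Conclusions

In $\mathbb R^n$, for $1<\alpha<2$ and stepsizes satisfying (3.2), the KL hypothesis in the convergence theorem of [13] can be dropped once the origin avoids a set of zero $(n-1)$-dimensional measure. For almost every origin the convergence is linear, although $G$ is only lower semi-continuous. The limit is stationary for the regularized objective $\Phi_a$.

The dimensions of the exceptional sets in Theorem 3.3(i)–(iii) are optimal, and for $n\ge2$ an origin fixed in advance can be exceptional. We have proved finite length outside a set of dimension at most $n-1$. We do not know whether that set can also be taken $\mathcal H^{n-1}$-null.
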